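\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Lt}{\widetilde{\mathcal{L}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\rmO}{\mathrm{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the variance expansion\\ for perturbative control variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roussel and Stoltz on control variates built from a simplified diffusion process: when the actual and simplified generators differ at order~$\eta$, the asymptotic variance is an explicit multiple of~$\eta^2$, up to a remainder of order~$\eta^3$. The proof applies the identity which defines the control variate three times, and the triangle inequality once. It involves no expansion of the perturbed inverse generator, no adjoint and no density argument, and one of the original hypotheses is not needed. The same steps cover the case when the simplified Poisson equation is only solved approximately.
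\end{abstract}

\section{Introduction}

Macroscopic properties in statistical physics are commonly computed by averaging an observable~$R$ along a trajectory of an ergodic diffusion process $(X_t)_{t \geqslant 0}$. The accuracy of such a computation is governed by the asymptotic variance
\begin{equation}
\label{eq:def variance}
\sigma_R^2 = \lim_{T \to \infty} T \, \mathrm{Var}\big[\widehat R_T\big], \qquad \widehat R_T = \frac1T \int_0^T R(X_t) \, \dd t .
\end{equation}
Out of equilibrium the invariant measure is usually unknown, which rules out most ways of reducing~$\sigma_R^2$. One can still replace $R$ by $R + \calL \Phi$, where $\calL$ is the generator, since $\calL\Phi$ has mean zero. This is the basis of the zero-variance principle~\cite{AC} and of approximating martingales~\cite{HG}. Following a suggestion in~\cite[Section~3.4.2]{LS}, Roussel and Stoltz~\cite{RS} write the generator as $\calL_\eta = \calL_0 + \eta \Lt$ and take for~$\Phi$ the solution of the Poisson equation associated with~$\calL_0$. Their main theorem states that the resulting variance is $c\,\eta^2 + \rmO(\eta^3)$ and identifies~$c$.

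The proof in~\cite[Appendix~A]{RS} has three parts. A lemma compares the invariant measures by duality and density, which requires $\Lt^* \mathbf 1$ to be square integrable. A corollary transfers this comparison to scalar products. The solution of the perturbed Poisson equation is then approximated by a truncated series, whose error is estimated in weighted spaces. The extension to approximate solvers rests on a further lemma about the symmetric part of~$\calL_\eta$. The review~\cite[Section~4.3.1]{Review} refers to~\cite{RS} for these results, and we know of no other proof of them. The closely related estimate that a perturbation of size~$\eta$ changes a given asymptotic variance by~$\rmO(\eta)$ is discussed in~\cite[Section~3.1.1]{Stoltz}, where it is based on the perturbed Poisson equation. The corresponding framework in~\cite{SS} also makes assumptions on adjoints.

In the present work we use the fact that \emph{the control variate construction can be applied to its own output}. Applied to~$R$, it leaves a residual $\eta g$. Applied to~$g$, it shows that $g$ is, up to a constant and a term of order~$\eta$, of the form $-\calL_\eta u$. The variance of such a function is the steady-state average of an explicit observable. Applied to this observable, the construction evaluates its average up to~$\rmO(\eta)$. None of the intermediate results listed above is needed, and neither is the hypothesis on~$\Lt^*\mathbf 1$.

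The individual ingredients are known. The identity we use repeatedly, \eqref{eq:key} below, is essentially Equation~(14) of~\cite{RS}. Integrating it against the perturbed measure is the generator comparison of Stein's method~\cite{Barbour}. This step is also classical in the perturbation theory of Markov processes~\cite{Schweitzer,GM}, and a version of it appears in~\cite[Lemma~2.2]{SS}. The expression of the variance as a Dirichlet form goes back at least to~\cite{Bhattacharya}, and is applied to control variates in~\cite{BDMMR}. Finally, the Poisson equation of a reference diffusion is used in~\cite{MST} and~\cite[Theorem~2]{BDMMR} to study time averages of its discretizations, in a spirit close to ours. Our contribution is to combine these tools with the triangle inequality into a proof of a few lines.

The article is arranged as follows. Section~\ref{s:strategy} describes the setting and states the two theorems, and Section~\ref{s:circle} checks them on a solvable model. Their proofs are in Appendix~\ref{ap:proofs}. They start from the same classical formulas as~\cite{RS}, which we derive in Appendix~\ref{ap:classical} for completeness.

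\section{General strategy}
\label{s:strategy}

We recall the basic properties of the asymptotic variance in Section~\ref{ss:variance}, and those of functions in the range of the generator in Section~\ref{ss:ideal}. The main theorem is stated in Section~\ref{ss:perturbative} and its version for approximate solvers in Section~\ref{ss:approx}. Assumptions~1 to~4 are those of~\cite{RS}, while Assumption~5 is weaker than its counterpart there.

\subsection{Asymptotic variance}
\label{ss:variance}

The state space $\calX$ is a Euclidean space, a torus, or a product of the two. For $\eta \in \bbR$ we consider a diffusion with smooth coefficients, whose generator is affine in~$\eta$:
\[
\dd X_t^\eta = b_\eta(X_t^\eta) \, \dd t + \Sigma_\eta(X_t^\eta) \, \dd W_t, \qquad
\calL_\eta = b_\eta \cdot \nabla + \frac12 \Sigma_\eta \Sigma_\eta^\top : \nabla^2 = \calL_0 + \eta \Lt .
\]

\begin{assumption}
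\label{as:ergodic}
For every $\eta$, the process has a unique invariant probability measure~$\pi_\eta$, and the time averages of any $\varphi \in \rmL^1(\pi_\eta)$ converge almost surely to $\E_\eta[\varphi] = \int_\calX \varphi \, \dd \pi_\eta$.
\end{assumption}

We write $\Pi_\eta \varphi = \varphi - \E_\eta[\varphi]$ and $\langle \varphi, \psi \rangle_\eta = \E_\eta[\varphi\psi]$. Growth at infinity is measured by Lyapunov functions $\calK_n : \calX \to [1,+\infty)$, $n \in \mathbb N$. The space $\rmL_n^\infty$ consists of the measurable functions for which $\|\varphi\|_{\rmL^\infty_n} = \|\varphi/\calK_n\|_{\rmL^\infty}$ is finite.

\begin{assumption}
\label{as:lyapunov}
Each $\calK_n$ is in $\rmL^2(\pi_\eta)$ for every $\eta$, and each product $\calK_n \calK_{n'}$ is in some~$\rmL_m^\infty$.
\end{assumption}

\begin{assumption}
\label{as:uniform}
For all $n$ and $\eta$, the generator $\calL_\eta$ is invertible on $\Pi_\eta \rmL_n^\infty$. For all $n$ and $\eta_* > 0$, there is a constant $C_{n,\eta_*}$ such that
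\[
\forall |\eta| \leqslant \eta_*, \qquad \|\calK_n\|_{\rmL^2(\pi_\eta)} \leqslant C_{n,\eta_*}, \qquad \big\|\calL_\eta^{-1}\big\|_{\mathcal B(\Pi_\eta \rmL_n^\infty)} \leqslant C_{n,\eta_*}.
\]
\end{assumption}

Let $\sigma^2_{\varphi,\eta}$ be the asymptotic variance~\eqref{eq:def variance} of $\varphi \in \rmL_n^\infty$ along the stationary process~$X^\eta$. It is given by the classical formula (see~\cite{Bhattacharya,LS} or Appendix~\ref{ap:classical})
\begin{equation}
\label{eq:GK}
\sigma_{\varphi,\eta}^2 = 2 \big\langle \varphi, -\calL_\eta^{-1} \Pi_\eta \varphi \big\rangle_\eta .
\end{equation}
By~\eqref{eq:def variance}, $\sigma_{\varphi,\eta}$ is a limit of standard deviations of random variables which are linear in~$\varphi$. It is therefore a seminorm which vanishes on constants: for $c \in \bbR$,
\begin{equation}
\label{eq:triangle}
\sigma_{c\varphi,\eta} = |c| \, \sigma_{\varphi,\eta}, \qquad \big| \sigma_{c + \varphi + \psi,\eta} - \sigma_{\varphi,\eta} \big| \leqslant \sigma_{\psi,\eta}.
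\end{equation}

From now on $\eta_* > 0$ is fixed but arbitrary, and every $\rmO(\cdot)$ is uniform on the whole interval $|\eta| \leqslant \eta_*$. For a function $h \in \rmL_n^\infty$ which does not depend on~$\eta$,
\begin{equation}
\label{eq:bounded}
\E_\eta[h] = \rmO(1), \qquad \sigma_{h,\eta} = \rmO(1).
\end{equation}
Indeed, if $|h| \leqslant \calK_n$ and $C = C_{n,\eta_*}$, then $|\E_\eta[h]| \leqslant C$. Hence $|\calL_\eta^{-1} \Pi_\eta h| \leqslant C(1+C)\calK_n$, and~\eqref{eq:GK} gives $\sigma_{h,\eta}^2 \leqslant 2C^3(1+C)$. The inverse of the perturbed generator plays no further role.

\subsection{Ideal control variate}
\label{ss:ideal}

Control variates are constructed from the core space
\[
\calS = \big\{ \varphi \in \mathcal C^\infty(\calX) \ \big| \ \text{$\varphi$ and each of its derivatives belong to some } \rmL_n^\infty \big\}.
\]
Since $\calK_n \geqslant 1$, Assumption~\ref{as:lyapunov} and the Leibniz rule show that $\calS$ contains the constants and is stable under sums and products.

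\begin{assumption}
\label{as:reference}
The operator $\calL_0$ maps $\calS$ into itself and is a bijection of $\Pi_0 \calS$.
\end{assumption}

\begin{assumption}
\label{as:perturbation}
The operator $\Lt$ maps $\calS$ into itself.
\end{assumption}

In~\cite{RS} it is also required that $\Lt^* \mathbf 1 \in \rmL^2(\pi_0)$, the adjoint being taken in $\rmL^2(\pi_0)$. This is a condition on the derivatives of~$\pi_0$, which may be unknown when the reference dynamics is itself out of equilibrium.

For any $w \in \calS$,
\begin{equation}
\label{eq:range}
\E_\eta[\calL_\eta w] = 0, \qquad \sigma^2_{\calL_\eta w,\eta} = -2\, \E_\eta[w \, \calL_\eta w].
\end{equation}
The first equality expresses the invariance of~$\pi_\eta$, and the second is~\eqref{eq:GK} for $\varphi = \calL_\eta w$ (see also Appendix~\ref{ap:classical}). In particular, $R + \calL_\eta \Phi$ has the same average as~$R$ for all $\Phi \in \calS$. The ideal choice would be a solution of $-\calL_\eta \Phi = \Pi_\eta R$, which makes this observable constant.

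\subsection{Perturbative control variate}
\label{ss:perturbative}

The perturbative method solves the latter equation at $\eta = 0$ only. Introduce
\[
G = -\calL_0^{-1} \Pi_0, \qquad A = \Lt G .
\]
These operators map $\calS$ into itself and do not depend on~$\eta$. Since $\calL_0 G h = \E_0[h] - h$,
\begin{equation}
\label{eq:key}
\boxed{\ \forall h \in \calS, \qquad h + \calL_\eta G h = \E_0[h] + \eta A h . \ }
\end{equation}
The modified observable is $\phi_\eta = R + \calL_\eta \Phi_0$ with $\Phi_0 = GR$. The following statement is the main theorem of Roussel and Stoltz~\cite[Theorem~2]{RS}.

\begin{theorem}
\label{th:main}
Let $R \in \calS$ and suppose that Assumptions~1 to~5 hold. For every $\eta \in \bbR$, the function $\phi_\eta$ belongs to~$\calS$ and $\E_\eta[\phi_\eta] = \E_\eta[R]$. For every $\eta_* > 0$, there is a constant $C_{R,\eta_*}$ such that, for all $|\eta| \leqslant \eta_*$,
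\begin{equation}
\label{eq:main}
\sigma^2_{\phi_\eta,\eta} = 2\eta^2 \big\langle AR, -\calL_0^{-1} \Pi_0 AR \big\rangle_0 + \eta^3 E_{R,\eta}, \qquad |E_{R,\eta}| \leqslant C_{R,\eta_*}.
\end{equation}
\end{theorem}

The projector $\Pi_0$ in~\eqref{eq:main} is left implicit in the statement of~\cite{RS}. The proof, given in Appendix~\ref{ap:proofs}, consists in writing~\eqref{eq:key} for three choices of~$h$.

\subsection{Approximate resolution of the reference Poisson problem}
\label{ss:approx}

Suppose now that only an approximation $\Phi_0 + \eps f$ of $\Phi_0$ is available, so that the modified observable becomes $\phi_{\eta,\eps} = R + \calL_\eta(\Phi_0 + \eps f)$. The leading part of its variance is then a single Dirichlet form.

\begin{theorem}
\label{th:approx}
Let $R, f \in \calS$ and suppose that Assumptions~1 to~5 hold. For every $\eta_* > 0$, there is a constant $C_{R,f,\eta_*}$ such that, for all $|\eta| \leqslant \eta_*$ and $\eps \in \bbR$,
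\begin{equation}
\label{eq:approx}
\Big| \sigma^2_{\phi_{\eta,\eps},\eta} - 2 \langle w, -\calL_0 w \rangle_0 \Big| \leqslant C_{R,f,\eta_*} \, |\eta| \big(|\eta| + |\eps|\big)^2, \qquad w = \eps f - \eta \, GAR .
\end{equation}
\end{theorem}

Expanding the quadratic form gives the three leading terms of~\cite[Theorem~4]{RS}:
\[
2 \langle w, -\calL_0 w \rangle_0 = 2\eps^2 \langle -\calL_0 f, f \rangle_0 - 2 \eps\eta \big\langle (\calL_0 + \calL_0^*) f, \calL_0^{-1} \Pi_0 AR \big\rangle_0 + 2\eta^2 \big\langle AR, -\calL_0^{-1} \Pi_0 AR \big\rangle_0,
\]
where $\langle \calL_0^* f, \psi \rangle_0$ stands for $\langle f, \calL_0 \psi \rangle_0$. Since $|\eta|(|\eta| + |\eps|)^2 \leqslant 4(|\eta|^3 + |\eps|^3)$, the bound~\eqref{eq:approx} implies the remainder estimate of that theorem. The remainder is printed in~\cite{RS} as a bounded multiple of $\eta^3 + \eps^3$, which has to be read with absolute values, as the next section shows.

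\section{Brownian motion with drift on the circle}
\label{s:circle}

Consider $\calL_\eta = \partial_x^2 + \eta \partial_x$ on $\bbR/2\pi\mathbb Z$. The invariant measure is uniform, and the semigroup is the heat semigroup composed with a rotation, so that all the assumptions hold with $\calK_n = 1$. The observable $a \sin x + b \cos x$ has autocorrelation $\frac12 (a^2+b^2)\, \mathrm e^{-t} \cos(\eta t)$, hence asymptotic variance $(a^2+b^2)/(1+\eta^2)$.

Take $R = \cos x$ and $f = \sin x$. Then $AR = GAR = -\sin x$, and
\[
\phi_{\eta,\eps} = -(\eta + \eps) \sin x + \eps\eta \cos x, \qquad
\sigma^2_{\phi_{\eta,\eps},\eta} = \frac{(\eta+\eps)^2 + \eps^2\eta^2}{1+\eta^2}, \qquad
2 \langle w, -\calL_0 w \rangle_0 = (\eta+\eps)^2 .
\]
This agrees with both theorems. For $\eps = -\eta \neq 0$ the remainder is $\eta^4/(1+\eta^2) > 0$, whereas $\eta^3 + \eps^3 = 0$.

\appendix

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:approx}}
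\label{ap:proofs}

Throughout this appendix, $g = AR$ and $u = Gg$. These functions belong to~$\calS$ and do not depend on~$\eta$. They satisfy $-\calL_0 u = \Pi_0 g$ and $\E_0[u] = 0$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take first $h = R$ in~\eqref{eq:key}. This gives $\phi_\eta = \E_0[R] + \eta g \in \calS$, so that
\[
\sigma^2_{\phi_\eta,\eta} = \eta^2 \sigma^2_{g,\eta}.
\]
Moreover $\E_\eta[\phi_\eta] = \E_\eta[R]$ by~\eqref{eq:range}. It remains to show that $\sigma^2_{g,\eta} = 2\langle g,u \rangle_0 + \rmO(\eta)$.

Take next $h = g$, which gives $g = \E_0[g] - \calL_\eta u + \eta Ag$. By the triangle inequality~\eqref{eq:triangle}, the numbers $\sigma_{g,\eta}$ and $\sigma_{\calL_\eta u,\eta}$ differ by at most $|\eta| \, \sigma_{Ag,\eta}$. In view of~\eqref{eq:bounded}, this difference is $\rmO(\eta)$ and $\sigma_{g,\eta} = \rmO(1)$, so the squares also differ by~$\rmO(\eta)$. Therefore, by~\eqref{eq:range},
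\[
\sigma^2_{g,\eta} = -2\,\E_\eta[u \, \calL_\eta u] + \rmO(\eta) = 2\,\E_\eta[u \, \Pi_0 g] + \rmO(\eta),
\]
where the term $-2\eta \, \E_\eta[u \Lt u]$ has been absorbed in the remainder using~\eqref{eq:bounded}.

Finally, integrating~\eqref{eq:key} against $\pi_\eta$ shows that, for any fixed $h \in \calS$,
\begin{equation}
\label{eq:stein}
\E_\eta[h] = \E_0[h] + \eta \, \E_\eta[Ah] = \E_0[h] + \rmO(\eta).
\end{equation}
The choice $h = u \, \Pi_0 g$, for which $\E_0[h] = \langle g,u \rangle_0$, concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Set $\rho = |\eta| + |\eps|$ and recall that $w = \eps f - \eta u$. The choices $h = R$ and $h = g$ in~\eqref{eq:key} give
\[
\phi_{\eta,\eps} = \E_0[R] + \eta \, \E_0[g] + \calL_\eta w + \eta^2 Ag,
\]
so that $\sigma_{\phi_{\eta,\eps},\eta} = \sigma_{\calL_\eta w,\eta} + \rmO(\eta^2)$ by~\eqref{eq:triangle} and~\eqref{eq:bounded}. Each of $w \calL_0 w$ and $w \Lt w$ is a linear combination of three fixed elements of~$\calS$, with coefficients $\eps^2$, $\eps\eta$ and~$\eta^2$. Applying~\eqref{eq:stein} and~\eqref{eq:bounded} to these elements, we obtain from~\eqref{eq:range} that
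\[
\sigma^2_{\calL_\eta w,\eta} = -2\,\E_\eta[w \calL_0 w] - 2\eta \, \E_\eta[w \Lt w] = 2\langle w, -\calL_0 w \rangle_0 + \rmO(|\eta| \rho^2),
\]
uniformly in $\eps \in \bbR$. In particular $\sigma_{\calL_\eta w,\eta} = \rmO(\rho)$. Hence $\sigma^2_{\phi_{\eta,\eps},\eta}$ and $\sigma^2_{\calL_\eta w,\eta}$ differ by $\rmO(\eta^2 \rho + \eta^4) = \rmO(|\eta|\rho^2)$, which proves~\eqref{eq:approx}.
\end{proof}

\begin{remark}
The expansion to any order, mentioned in~\cite[Remark~3]{RS}, follows in the same way. Writing~\eqref{eq:key} for $\eta^k A^k h$ and summing over $0 \leqslant k < K$ gives
\[
h + \calL_\eta \sum_{k<K} \eta^k G A^k h = \sum_{k<K} \eta^k \, \E_0[A^k h] + \eta^K A^K h .
\]
With $u_K = \sum_{k<K} \eta^k G A^k g$, the triangle inequality yields $\sigma^2_{g,\eta} = -2\,\E_\eta[u_K \calL_\eta u_K] + \rmO(\eta^K)$. The function $u_K \calL_\eta u_K$ is a polynomial in~$\eta$ with coefficients $h \in \calS$, each of which satisfies $\E_\eta[h] = \sum_{k<K} \eta^k \, \E_0[A^k h] + \rmO(\eta^K)$.
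\end{remark}

\section{Derivation of the classical formulas~\eqref{eq:GK} and~\eqref{eq:range}}
\label{ap:classical}

We fix $\eta$, and denote by $(X_t)$ the stationary process and by $(P_t)$ its transition semigroup.

\paragraph{Formula~\eqref{eq:GK}.}
We may assume that $\E_\eta[\varphi] = 0$. The function $v = -\calL_\eta^{-1}\varphi$ is centered and square integrable. As usual, $\calL_\eta$ is understood here as the generator of~$(P_t)$, so that $\int_0^t P_s \varphi \, \dd s = v - P_t v$. By stationarity,
\[
T \, \mathrm{Var}\big[\widehat\varphi_T\big] = \frac2T \int_0^T \!\! \int_0^t \langle \varphi, P_s \varphi \rangle_\eta \, \dd s \, \dd t = 2\langle \varphi, v \rangle_\eta - 2\,\E\big[\varphi(X_0) \, \widehat v_T\big].
\]
The time averages $\widehat v_T$ are bounded in~$\rmL^2$ and tend to~$0$ almost surely by Assumption~\ref{as:ergodic}. They therefore tend to~$0$ weakly in~$\rmL^2$, and the last term vanishes as $T \to \infty$.

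\paragraph{Formulas~\eqref{eq:range}.}
For $w \in \calS$, It\^o's formula shows that
\[
M_T = w(X_T) - w(X_0) - \int_0^T \calL_\eta w(X_t) \, \dd t
\]
is a local martingale with quadratic variation $\int_0^T \Gamma(X_t) \, \dd t$, where $\Gamma = |\Sigma_\eta^\top \nabla w|^2 = \calL_\eta(w^2) - 2 w \calL_\eta w$. Since $\Gamma \in \calS \subset \rmL^1(\pi_\eta)$, it is a square integrable martingale. The equality $\E[M_T] = 0$ gives $\E_\eta[\calL_\eta w] = 0$. The same holds for $w^2 \in \calS$, so that $\E[M_T^2] = T\,\E_\eta[\Gamma] = -2T \, \E_\eta[w \calL_\eta w]$. The second formula in~\eqref{eq:range} follows because $w(X_T) - w(X_0)$ is bounded in~$\rmL^2$ uniformly in~$T$.

\end{document}
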